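# Exposed Points and the Convexity of Chebyshev Sets in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

In a reflexive Banach space with the Kadec–Klee property, all weakly closed Chebyshev sets are shown to be convex if and only if every exposed point of the unit ball is smooth. The same criterion is obtained for weakly closed Chebyshev suns in separable reflexive spaces, together with quantitative and directional versions.

*Keywords:* Distance function, Chebyshev set, sun, exposed point, Fréchet subdifferential, Fenchel conjugate.

*2020 Mathematics Subject Classification:* 41A65, 46B20, 49J52.

## 1. Introduction

Consider a nonempty subset $C$ of a real Banach space $X$, with distance function

$$d_C(x):=\inf_{c\in C}\|x-c\|.$$

One calls $C$ a *Chebyshev set* if, for every $x$, this infimum is attained at exactly one point $P_C(x)$. It is a *Chebyshev sun* if, moreover, for $x\notin C$ the whole ray from $P_C(x)$ through $x$ is projected onto $P_C(x)$. Martínez-Legaz [12] characterized the distance functions to closed convex sets by conditions on their conjugates and subdifferentials. To ask for which norms these conditions follow from the uniqueness of nearest points is to pose the classical problem of the convexity of Chebyshev sets [2, 3]. In infinite dimensions some topological assumption on $C$ is needed, since the recent preprint [18] constructs nonconvex Chebyshev sets in Hilbert space. The traditional assumption is weak closedness.

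Our main result is that, in a reflexive space with the Kadec–Klee property, *all weakly closed Chebyshev sets are convex if and only if every exposed point of the unit ball is smooth* (Theorem 4.2). For weakly closed Chebyshev suns, the same criterion holds in every separable reflexive space (Theorem 3.3). Both statements come from a property of $d_C$ that involves no smoothness assumption (Theorem 2.1): in these settings, a generic limit of Fréchet subgradients of $d_C$, taken outside $C$, exposes a point of the unit ball. This does not follow from the generic differentiability of the dual norm, because those limits may form a nowhere dense subset of the dual sphere.

The classical infinite dimensional theorems give sufficient conditions, and they assume that the whole sphere is smooth. Klee [11] proved that weakly closed Chebyshev sets are convex in spaces that are uniformly convex and uniformly smooth. The work of Efimov and Stechkin [8] and Vlasov [15] extends this to smooth reflexive Kadec–Klee spaces; see [3, 16]. The condition on exposed points comes from the finite dimensional theory. It was shown to characterize the convexity of all Chebyshev sets by Berdyshev [4] and Brøndsted [6] in dimension three, by Brown [7] in dimension four, and in the preprint [17] in every finite dimension. Thus the finite dimensional case of our criterion is known, although we do not use it. We also show that, when the criterion fails, the exposed points determine how far from convex the sets in question can be, up to a factor 8 (Theorem 3.6), and in which open sets of directions they must be convex (Theorem 3.7). These two results appear to be new even in finite dimensions. The closest predecessor of the second is due to Alimov and Shchepin [1], who obtained directional convexity of arbitrary suns from a condition on all points of the sphere. As for methods, the use of Fréchet subgradients to study nearest points follows Borwein and Fitzpatrick [5], and our category argument is of the type introduced by Fort [10]. The main step is a perturbation of the unit ball (Lemma 2.2).

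Our notation is as follows. The closed unit ball and the unit sphere are $B$ and $S$ in $X$, and $B_*$ and $S_*$ in $X^*$. We write $\langle x,u\rangle:=u(x)$ and $\sigma_A(u):=\sup_{a\in A}\langle a,u\rangle$. For $s\in S$ and $u\in S_*$, let

$$J(s):=\{w\in S_*:\langle s,w\rangle=1\},\qquad E(u):=\{e\in S:\langle e,u\rangle=1\}.$$

The point $s$ is *smooth* if $J(s)$ is a singleton, and it is *exposed* (by $u$) if $E(u)=\{s\}$. The space has the *Kadec–Klee property* if the weak and norm topologies agree on $S$. A Chebyshev set $C$ is *approximatively weakly compact* (awc) if $c_k\in C$ and $\|x-c_k\|\to d_C(x)$ imply that $c_k\to P_C(x)$ weakly. In a reflexive space every weakly closed Chebyshev set is awc, because each weak cluster point of such a sequence is a nearest point to $x$.

The Fenchel conjugate and subdifferential of $f$ are $f^*$ and $\partial f$. As in [12], $\eta_f$ is the positively homogeneous function on $X^*$ that agrees with $f^*$ on $S_*$ and vanishes at $0$. The *Fréchet subdifferential* $\hat\partial f(x)$ consists of those $u\in X^*$ for which

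$$\liminf_{h\to0}\frac{f(x+h)-f(x)-\langle h,u\rangle}{\|h\|}\ge0 .$$

We will need the following standard combination of Ekeland's principle with Fabian's fuzzy sum rule ([9]; see also [13, Theorem 2.33]).

**Proposition 1.1.** *Let $X$ be reflexive, and let $f,g:X\to\mathbb R$ be Lipschitz, with $g$ convex and $f+g$ bounded below. For every $\gamma>0$ there exist $x,z\in X$, $u\in\hat\partial f(x)$ and $w\in-\partial g(z)$ such that*

$$\|x-z\|<\gamma,\qquad\|u-w\|<\gamma,\qquad(f+g)(z)<\inf(f+g)+\gamma .$$

Taking $f:=d_C$ and $g:=2\|\cdot-x_0\|$, one sees that $\hat\partial d_C$ is nonempty on a dense set.

Section 2 proves the result on subgradients. Section 3 applies it to Chebyshev suns, and Section 4 deals with weakly closed Chebyshev sets in Kadec–Klee spaces.

## 2. The distance function to a Chebyshev subset of a reflexive space

In this section we study the limits of Fréchet subgradients of $d_C$. For a Chebyshev set $C$ and $x\notin C$, put $s_C(x):=(x-P_C(x))/d_C(x)$, and define

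$$T_C:=\{(P_C(x),s_C(x),u):x\notin C,\ u\in\hat\partial d_C(x)\},$$

$$N_C:=\operatorname{cl}\{(y,u):(y,s,u)\in T_C\text{ for some }s\}.$$

Closures and neighborhoods refer to the norm topologies unless otherwise stated. In particular, $N_C$ is a complete metric space.

Let $x\notin C$, $y:=P_C(x)$, $s:=s_C(x)$ and $0<t\le d_C(x)$. The triangle inequality gives $P_C(y+ts)=y$, as well as $d_C(y+ts+h)-t\ge d_C(x+h)-d_C(x)$ for every $h$. Since $d_C$ is 1-Lipschitz and decreases at unit rate from $x$ towards $y$, it follows that

$$\hat\partial d_C(x)\subseteq J(s)\cap\hat\partial d_C(y+ts).\tag{1}$$

In particular, $N_C\subseteq C\times S_*$.

**Theorem 2.1.** *Let $X$ be a reflexive space that is separable or has the Kadec–Klee property, and let $C\subseteq X$ be an awc Chebyshev set. For every $(y,u)$ in a residual, hence dense, subset of $N_C$, the following conditions hold:*

(a) *$u$ exposes a point $s$ of $B$;*

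(b) *$(y,s,u)\in\operatorname{cl}T_C$.*

The proof rests on the next lemma. The idea is to push a convex piece $A$ of the ball slightly outwards. By the uniqueness of nearest points, the enlarged ball still touches $C$ away from that piece, so its normal at the contact point cannot attain its norm on $A$.

**Lemma 2.2.** *Let $C$ be an awc Chebyshev subset of a reflexive space, let $(y,s,u)\in T_C$, and let $A\subseteq B$ be a nonempty closed convex set with $s\notin A$. For every $\varepsilon>0$ there exists $(y',s',u')\in T_C$ such that*

$$\|y'-y\|<\varepsilon,\qquad\|u'-u\|<\varepsilon,\qquad\sigma_A(u')<1 .$$

**Proof.** By (1), we have $u\in\hat\partial d_C(x)$ at a point $x=y+ts$ with $0<t=d_C(x)<\varepsilon/3$ and $P_C(x)=y$. Put $\theta:=\varepsilon/3$, and take $r>0$ such that

$$d_C(z)-t-\langle z-x,u\rangle\ge-\theta\|z-x\|\quad\text{whenever }\|z-x\|\le r .$$

The left hand side is 2-Lipschitz in $z$. Therefore the convex Lipschitz function

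$$g(z):=-t-\langle z-x,u\rangle+2\theta\|z-x\|+2\max\{\|z-x\|-r,0\}$$

satisfies $d_C+g\ge\theta\|\cdot-x\|$ on the whole of $X$. Note that $g(x)=-t$.

By separation, there are $\ell\in S_*$ and $\alpha>0$ with $\sigma_A(\ell)<\langle s,\ell\rangle-\alpha$. Fix $\tau\in(0,t)$ such that $2(t-\tau)<\tau\alpha$. For $\beta\in\{1,1/2,1/3,\dots\}$, define

$$L_\beta:=\operatorname{co}\big(B\cup(1+\beta)A\big),\qquad\psi_\beta(z):=\tau+\min_{l\in L_\beta}g(z+\tau l).$$

The set $L_\beta$ is weakly compact, so the minimum is attained, and $\psi_\beta$ is convex and Lipschitz. Since $L_\beta\subseteq(1+\beta)B$, for $z\in X$ and $l\in L_\beta$ we have

$$d_C(z)+\tau+g(z+\tau l)\ge(d_C+g)(z+\tau l)-\tau\beta\ge\theta\|z+\tau l-x\|-\tau\beta.\tag{2}$$

The left hand side vanishes for $z=x-\tau s$ and $l=s$. Hence $-\tau\beta\le\inf(d_C+\psi_\beta)\le0$.

Apply Proposition 1.1 to $d_C$ and $\psi_\beta$ with $\gamma:=\beta/4$. We get points $x_\beta,z_\beta$ and functionals $u_\beta\in\hat\partial d_C(x_\beta)$ and $w_\beta\in-\partial\psi_\beta(z_\beta)$ such that

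$$\|x_\beta-z_\beta\|<\beta/4,\qquad\|u_\beta-w_\beta\|<\beta/4,\qquad(d_C+\psi_\beta)(z_\beta)<\beta/4 .$$

Let $l_\beta\in L_\beta$ attain the minimum defining $\psi_\beta(z_\beta)$, and put $p_\beta:=z_\beta+\tau l_\beta$. By (2), as $\beta\to0$ we have $p_\beta\to x$ and $d_C(z_\beta)+\tau+g(p_\beta)\to0$. Thus $d_C(x_\beta)\to t-\tau>0$. For small $\beta$, therefore, $x_\beta\notin C$ and

$$(y_\beta,s_\beta,u_\beta):=(P_C(x_\beta),s_C(x_\beta),u_\beta)\in T_C .$$

We will show that this triple has the required properties when $\beta$ is small.

We first locate $y_\beta$ and $l_\beta$. One has

$$x-y_\beta=d_C(x_\beta)s_\beta+\tau l_\beta+(x-p_\beta)+(z_\beta-x_\beta),\tag{3}$$

and the last two terms tend to $0$. Hence $\limsup\|x-y_\beta\|\le t=d_C(x)$. It follows that $\|y_\beta-y\|<3t<\varepsilon$ for small $\beta$ and, since $C$ is awc, that $y_\beta\to y$ weakly. Applying $\ell$ to (3), we obtain

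$$\tau\liminf\langle l_\beta,\ell\rangle\ge t\langle s,\ell\rangle-(t-\tau)\ge\tau\langle s,\ell\rangle-2(t-\tau)>\tau\sigma_A(\ell).$$

Consequently,

$$l_\beta\notin(1+\beta)A\quad\text{for small }\beta.\tag{4}$$

We now turn to the functionals. The inclusion $-w_\beta\in\partial\psi_\beta(z_\beta)$ means that

$$g(z+\tau l)\ge g(p_\beta)-\langle z-z_\beta,w_\beta\rangle\quad\text{for all }z\in X,\ l\in L_\beta.\tag{5}$$

Taking $l=l_\beta$ in (5) gives $-w_\beta\in\partial g(p_\beta)$. Once $\|p_\beta-x\|<r$, this implies $\|w_\beta-u\|\le2\theta$. Hence $\|u_\beta-u\|<\varepsilon$ for small $\beta$.

Taking $z=p_\beta-\tau l$ in (5) shows that $l_\beta$ maximizes $w_\beta$ on $L_\beta$. By (4), $l_\beta=\lambda b+(1-\lambda)a$ with $b\in B$, $a\in(1+\beta)A$ and $\lambda\in(0,1]$. Then $b$ maximizes $w_\beta$ on $L_\beta$ too, and so

$$(1+\beta)\sigma_A(w_\beta)\le\langle b,w_\beta\rangle\le\|w_\beta\|\le1+\beta/4 .$$

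We conclude that

$$\sigma_A(u_\beta)\le\frac{1+\beta/4}{1+\beta}+\frac\beta4=1-\frac\beta4\Big(\frac3{1+\beta}-1\Big)<1.\qquad\square$$

**Proof of Theorem 2.1.** For a nonempty closed convex set $A\subseteq B$, let

$$N(A):=\{(y,u)\in N_C:E(u)\cap A\ne\emptyset\}.$$

Since $A$ is weakly compact, the defining condition is equivalent to $\sigma_A(u)=1$. Thus $N(A)$ is closed, and its boundary in $N_C$ is nowhere dense. Lemma 2.2 yields the implication

$$(y,s,u)\in T_C\ \text{ and }\ (y,u)\in\operatorname{int}N(A)\quad\Longrightarrow\quad s\in A,\tag{6}$$

where the interior is relative to $N_C$.

Given $\varepsilon>0$, call $(y,u)\in N_C$ *$\varepsilon$-regular* if for each $e\in E(u)$ there is a neighborhood $O$ of $(y,u)$ such that $\|s'-e\|\le\varepsilon$ whenever $(y',s',u')\in T_C$ and $(y',u')\in O$. Suppose that $E(u)$ is covered by closed convex sets $A_i\subseteq B$ of diameter at most $\varepsilon$, and that $(y,u)$ lies on the boundary of no $N(A_i)$. Then $(y,u)$ is $\varepsilon$-regular: for $e\in E(u)\cap A_i$, implication (6) allows us to take $O:=\operatorname{int}N(A_i)$.

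We claim that the $\varepsilon$-regular points form a residual set. If $X$ is separable this is now clear, because $B$ is covered by countably many sets $A_i$ as above.

Assume instead the Kadec–Klee property, and fix $(y_0,u_0)\in N_C$. If $u_k\to u_0$ in $S_*$ and $e_k\in E(u_k)$, a subsequence of $(e_k)$ converges weakly to a point of $E(u_0)\subseteq S$, and hence converges in norm. Therefore $E(u_0)$ is compact, and every open set containing it also contains $E(u)$ for all $u\in S_*$ near $u_0$. It follows that finitely many sets $A_i$ as above cover $E(u)$ for all $(y,u)$ in an open neighborhood of $(y_0,u_0)$. The $\varepsilon$-regular points thus contain a dense open subset of that neighborhood. As $(y_0,u_0)$ is arbitrary, they contain a dense open subset of $N_C$, which proves the claim.

The points that are $1/k$-regular for all $k$ therefore form a residual set. Let $(y,u)$ be one of them, and choose $(y_j,s_j,u_j)\in T_C$ with $(y_j,u_j)\to(y,u)$. Then $s_j\to e$ for every $e\in E(u)$. Since $E(u)\neq\emptyset$ by reflexivity, this proves both (a) and (b). $\square$

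## 3. The distance function to a Chebyshev sun

This section contains the convexity criterion for suns and its two refinements. One implication in each of them comes from the first lemma below, and the other from the second.

**Lemma 3.1.** *Let $X$ be a reflexive space that is separable or has the Kadec–Klee property, and let $C$ be an awc Chebyshev sun. For every $(y,u)$ in a dense subset of $N_C$, the functional $u$ exposes a point $s$ such that*

$$\min_{w\in J(s)}\langle c-y,w\rangle\le0\quad\text{for all }c\in C.\tag{7}$$

**Proof.** As $C$ is a sun, the equality $d_C(y+\lambda s)=\lambda$ holds for all $\lambda>0$ and $(y,s,u)\in T_C$. By continuity, it holds for the triples given by Theorem 2.1. For such a triple and $c\in C$, we get $\|s+(y-c)/\lambda\|\ge1$ for every $\lambda>0$. Hence the one-sided derivative of the norm at $s$ in the direction $y-c$, which equals $\max_{w\in J(s)}\langle y-c,w\rangle$, is nonnegative. $\square$

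The second lemma is the classical construction of the finite dimensional theory (see [2]).

**Lemma 3.2.** *Let $s$ be an exposed point of $B$. The functionals exposing $s$ are dense in $J(s)$. If $u_1,u_2\in S_*$ both expose $s$, then*

$$W:=\{x\in X:\min\{\langle x,u_1\rangle,\langle x,u_2\rangle\}\le0\}$$

*is a weakly closed Chebyshev sun, and $d_W(x)=\min_i\langle x,u_i\rangle$ for $x\notin W$. If $u_1\ne u_2$, then $W$ is not convex.*

**Proof.** If $u$ exposes $s$ and $w\in J(s)$, then $(1-\lambda)w+\lambda u$ exposes $s$ for $\lambda\in(0,1]$. This proves the density.

Let $t:=\min_i\langle x,u_i\rangle>0$. Each $c\in W$ satisfies $\langle c,u_i\rangle\le0$ for some $i$, so $\|x-c\|\ge\langle x-c,u_i\rangle\ge t$. If $\|x-c\|=t$, then $(x-c)/t\in E(u_i)=\{s\}$. Since $x-ts\in W$, this is the unique nearest point, and $W$ is a Chebyshev sun. It is weakly closed, being the union of two closed half-spaces.

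If $u_1\neq u_2$, these functionals are linearly independent, so there is $v$ with $\langle v,u_1\rangle>0>\langle v,u_2\rangle$. For small $\lambda>0$ we have $\lambda s\pm v\in W$ and $\lambda s\notin W$. $\square$

**Theorem 3.3.** *For a reflexive space $X$ that is separable or has the Kadec–Klee property, the following are equivalent:*

(1) *Every exposed point of $B$ is smooth.*

(2) *Every awc Chebyshev sun in $X$ is convex.*

(3) *Every weakly closed Chebyshev sun in $X$ is convex.*

**Proof.** (1) ⇒ (2) Let $C$ be an awc Chebyshev sun, with closed convex hull $K$. In Lemma 3.1 we now have $J(s)=\{u\}$. By density, $\langle c-y,u\rangle\le0$ for all $c\in C$ and all $(y,u)\in N_C$. Thus, if $x\notin C$ and $u\in\hat\partial d_C(x)$,

$$d_C(x)=\langle x-P_C(x),u\rangle=\langle x,u\rangle-\sigma_K(u)\le d_K(x).$$

Such points $x$ are dense in $X\setminus C$. Hence $d_K\ge d_C>0$ on $X\setminus C$, that is, $K=C$.

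(2) ⇒ (3) Weakly closed Chebyshev sets are awc.

(3) ⇒ (1) By Lemma 3.2, a nonsmooth exposed point is exposed by two different functionals, and these yield a nonconvex weakly closed Chebyshev sun. $\square$

Vlasov [14] proved that boundedly compact Chebyshev sets in Banach spaces are suns. They are clearly awc, so statement (2) applies to them.

**Remark 3.4.** Statement (1) is strictly weaker than smoothness. Let $H$ be a Hilbert space, and let $K$ be a closed convex subset of its unit ball, not a singleton, that has a unit outer normal at each of its points. In the Hilbert space $\mathbb R\times H$, with norm $|\cdot|$, put $G:=\{1\}\times K$ and $D:=\operatorname{co}(G\cup-G)$, and let $\rho$ be the distance to $D$. For $u=(a,\xi)$, define

$$\Phi(u):=|a|+\rho(u)+\sum_{k\ge1}2^{-k}\max\Big\{0,\ \rho(u)+\frac{|u|^2-2}{k}\Big\}.$$

Let $X_K$ be $\mathbb R\times H$ with the equivalent norm whose dual ball is $\{\Phi\le1\}$. The point $s_0:=(1,0)$ is not smooth, because $G\subseteq J(s_0)$.

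The series vanishes on $D$ and is strictly convex near each point outside $D$. Hence every nondegenerate segment in $S_*$ lies in $D$, and so in $G$ or $-G$. If $u=(1,\xi)\in G$ and $n$ is a unit outer normal to $K$ at $\xi$, then $(1,n)$ is normal to $D$ at $u$. Thus $\partial\Phi(u)$ contains the independent vectors $s_0$ and $s_0+(1,n)/\sqrt2$, and $E(u)$ is not a singleton. Consequently, an exposing functional lies on no nondegenerate segment of $S_*$, so every exposed point of the ball of $X_K$ is smooth.

If $K$ is a segment in $H=\mathbb R^2$, then $X_K\oplus_2\ell_2$ is an infinite dimensional, nonsmooth, reflexive Kadec–Klee space satisfying (1). Indeed, a unit vector $(x,h)$ of this sum is exposed (respectively, smooth) exactly when $x=0$ or $x/\|x\|$ is so.

**Remark 3.5.** Neither assumption on $X$ can be omitted from the implication (1) ⇒ (2).

(i) The space $c_0$ is separable, and its ball has no exposed points. Consider the compact nonconvex arc formed by the points $m(\lambda):=((\lambda/2)^k)_{k\ge1}$, $0\le\lambda\le1$. Each coordinate is strictly increasing, and the norm of $c_0$ is attained at some coordinate. Hence $\|x-m(\lambda)\|<\max_i\|x-m(\lambda_i)\|$ whenever $\lambda_1<\lambda<\lambda_2$. The arc is therefore a Chebyshev set, and a sun by [14].

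(ii) Let $H:=\ell_2(\Gamma)$ with $\Gamma$ uncountable, and $K:=\{\xi\ge0:|\xi|\le1\}$. Every $\xi\in K$ has a vanishing coordinate, so Remark 3.4 applies, and the reflexive space $X_K$ satisfies (1). Writing $\xi=\xi^+-\xi^-$, put

$$h(\xi):=\tfrac14\Big(\sqrt{1+|\xi^+|^2}-\sqrt{1+|\xi^-|^2}\Big),\qquad C:=\{(z,\xi):z+h(\xi)\le0\}.$$

The function $h$ is odd and not linear, so $C$ is not convex. Moreover, $h$ is $\frac12$-Lipschitz and strictly increasing for the coordinatewise order. Let $x=(z,\xi)$ with $t:=z+h(\xi)>0$, and let $c=(z',\xi-e)\in C$. Since $G\subseteq B_*$,

$$\|x-c\|\ge z-z'+|e^+|\ge t+\big(h(\xi+e^-)-h(\xi)\big)+\tfrac12|e^+|\ge t .$$

As $x-ts_0\in C$, we have $d_C(x)=t$. Along any minimizing sequence, these inequalities force $e^+\to0$, $z-z'\to t$, and $e^-\to0$ coordinatewise. Being bounded, the sequence converges weakly to $x-ts_0$. Hence $C$ is an awc Chebyshev sun.

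When the criterion fails, the size of the failure is measured by

$$\kappa(X):=\sup\{\operatorname{diam}J(s):s\text{ is an exposed point of }B\}.$$

**Theorem 3.6.** *Let $X\ne\{0\}$ be a reflexive space that is separable or has the Kadec–Klee property. Let $\nu(X)$ be the least constant such that*

$$d_C\Big(\frac{c_1+c_2}2\Big)\le\nu(X)\|c_1-c_2\|$$

*for all awc Chebyshev suns $C$ and all $c_1,c_2\in C$. Then $\kappa(X)/8\le\nu(X)\le\kappa(X)$. The same bounds hold if only weakly closed Chebyshev suns are considered.*

**Proof.** By (7) and density, $\langle c-y,u\rangle\le\kappa(X)\|c-y\|$ for all $c\in C$ and $(y,u)\in N_C$. Suppose that $m:=(c_1+c_2)/2\notin C$. Take $x_k\to m$ outside $C$ and $u_k\in\hat\partial d_C(x_k)$, and put $y_k:=P_C(x_k)$. Since $\|c_i-y_k\|\le2\|c_i-x_k\|$, we have

$$d_C(x_k)=\langle x_k-m,u_k\rangle+\frac12\sum_{i=1}^2\langle c_i-y_k,u_k\rangle\le\|x_k-m\|+\kappa(X)\sum_{i=1}^2\|c_i-x_k\|.$$

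Passing to the limit gives the upper bound.

For the lower bound, let $u_1\neq u_2$ expose $s$, and put $\lambda:=\|u_1-u_2\|/2$. Choose $v_0\in S$ with $\langle v_0,u_1-u_2\rangle=2\lambda$, and set $v:=v_0-\frac12\langle v_0,u_1+u_2\rangle s$. Then $\|v\|\le2$ and $\langle v,u_1\rangle=\lambda=-\langle v,u_2\rangle$. The points $\lambda s\pm v$ belong to the set $W$ of Lemma 3.2 and are at most 4 apart, while $d_W(\lambda s)=\lambda$. Hence $\nu(X)\ge\|u_1-u_2\|/8$, and the density statement in Lemma 3.2 finishes the proof. $\square$

Say that $v\in X$ *splits* $s\in S$ if $\langle v,w_1\rangle>0>\langle v,w_2\rangle$ for some $w_1,w_2\in J(s)$.

**Theorem 3.7.** *Let $X$ be as in Theorem 3.6, and let $V\subseteq X$. If $V$ is open or $\kappa(X)<1$, the following are equivalent:*

(1) *No $v\in V$ splits an exposed point of $B$.*

(2) *If $C$ is an awc Chebyshev sun and $c_1,c_2\in C$ satisfy $c_2-c_1\in V$, then $[c_1,c_2]\subseteq C$.*

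(3) *Statement* (2) *holds for weakly closed Chebyshev suns.*

**Proof.** (1) ⇒ (2) Suppose that $v:=c_2-c_1\in V$ and that some $m\in[c_1,c_2]$ is not in $C$.

Assume first that $\kappa(X)<1$. With $x_k\to m$, $y_k$ and $u_k$ as in the preceding proof, both $\langle m-y_k,u_k\rangle$ and $\|m-y_k\|$ tend to $d_C(m)>0$. Thus the inequality $\langle m-y,u\rangle>\kappa(X)\|m-y\|$ defines a nonempty open subset of $N_C$. Choose in it a pair $(y,u)$ as in Lemma 3.1, with exposed point $s$. Then $\langle m-y,w\rangle>0$ for all $w\in J(s)$. By (7), there are $w_1,w_2\in J(s)$ with $\langle c_i-y,w_i\rangle\le0$, and hence $\langle c_i-m,w_i\rangle<0$. Therefore $v$ splits $s$, a contradiction.

Assume now that $V$ is open. The component of $[c_1,c_2]\setminus C$ containing $m$ is an open segment $(a,b)$, with $a,b\in C$ and $b-a=\mu v$, $\mu>0$. We claim that for every $\varepsilon>0$ there exists $(y,u)\in N_C$ such that

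$$\|y-a\|<\varepsilon\quad\text{and}\quad\langle b-y,u\rangle>0.\tag{8}$$

Choose $q\in(a,b)$ with $\|q-a\|<\varepsilon/2$, and then $p\in(a,q)$ with $d_C(p)<d_C(q)$. Put $I:=[p,q]$. Proposition 1.1, applied to $d_C$ and $2d_I$ with $\gamma:=1/k$, gives $x_k,z_k,u_k,w_k$. Since $d_C+2d_I\ge\min_Id_C+d_I$, we may assume that $x_k$ and $z_k$ converge to a minimizer $x$ of $d_C$ on $I$. In particular, $x\ne q$ and $x\notin C$.

From $-w_k\in\partial(2d_I)(z_k)$ we get $\langle q-z_k,w_k\rangle\ge0$. As $b-x$ is a positive multiple of $q-x$, this implies $\liminf\langle b-x_k,u_k\rangle\ge0$. For large $k$, the points $y_k:=P_C(x_k)$ therefore satisfy

$$\langle b-y_k,u_k\rangle=\langle b-x_k,u_k\rangle+d_C(x_k)>0,\qquad\|y_k-a\|\le2\|x_k-a\|<\varepsilon .$$

This proves the claim.

The conditions (8) are open, so we may take $(y,u)$ as in Lemma 3.1, with exposed point $s$. By (7), $\langle b-y,w\rangle\le0$ for some $w\in J(s)$. For small $\delta>0$, the vector $v':=(b-y-\delta s)/\mu$ satisfies $\langle v',u\rangle>0>\langle v',w\rangle$, so it splits $s$. But $\|v'-v\|<(\varepsilon+\delta)/\mu$, so $v'\in V$ when $\varepsilon$ and $\delta$ are small. This is again a contradiction.

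(2) ⇒ (3) is clear.

(3) ⇒ (1) If $v\in V$ splits an exposed point $s$, Lemma 3.2 gives functionals $u_1,u_2$ exposing $s$ with $\langle v,u_1\rangle>0>\langle v,u_2\rangle$. For small $\lambda>0$, the set $W$ contains $\lambda s\pm v/2$ but not $\lambda s$. $\square$

## 4. The distance function to a weakly closed Chebyshev subset of a Kadec–Klee space

Under the Kadec–Klee property, weakly closed Chebyshev sets need not be assumed to be suns. The proof of this fact adapts the fixed point arguments of Klee [11] and Vlasov [14].

**Lemma 4.1.** *In a reflexive space with the Kadec–Klee property, every weakly closed Chebyshev set $C$ is a sun.*

**Proof.** If $x_k\to x$, then $\|x-P_C(x_k)\|\to d_C(x)$. Since $C$ is awc, $s_C$ is therefore norm-to-weak continuous on $X\setminus C$. Fix $x\notin C$, and put $t:=d_C(x)$, $s:=s_C(x)$ and $\tau:=t/2$. It suffices to prove that $d_C(x+\tau s)=t+\tau$, since this gives $P_C(x+\tau s)=P_C(x)$ and the step can then be iterated.

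Let $U$ be a convex symmetric weakly open neighborhood of $0$. Cover $B$ by finitely many sets $b_j+U$ with $b_j\in B$, and take a weakly continuous partition of unity $(\varphi_j)$ on $B$ subordinate to this cover. The map $\pi(b):=\sum_j\varphi_j(b)b_j$ satisfies $\pi(b)-b\in U$. Moreover, $v\mapsto\pi(s_C(x+\tau v))$ maps the polytope $\operatorname{co}\{b_j\}$ continuously into itself. By Brouwer's theorem it has a fixed point $v_U\in B$, and so

$$v_U-s_C(x+\tau v_U)\in U .$$

Direct the sets $U$ by reverse inclusion. Along a subnet, $v_U\to v\in B$ weakly and $d_C(x+\tau v_U)\to\delta\in[t-\tau,t+\tau]$. Then $s_C(x+\tau v_U)\to v$ weakly as well. Hence $P_C(x+\tau v_U)$ converges weakly to $x-(\delta-\tau)v$, and this point belongs to $C$. Since $0\le\delta-\tau\le t=d_C(x)$, we must have $\delta=t+\tau$ and $x-tv=P_C(x)$, that is, $v=s$.

As $v_U\in B$ and $s\in S$, the Kadec–Klee property now shows that $v_U\to s$ in norm along the subnet. Therefore $d_C(x+\tau s)=\delta=t+\tau$. $\square$

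**Theorem 4.2.** *For a reflexive space $X$ with the Kadec–Klee property, the following are equivalent:*

(1) *Every exposed point of $B$ is smooth.*

(2) *Every weakly closed Chebyshev set in $X$ is convex.*

(3) *The distance functions to weakly closed Chebyshev sets are exactly the functions $f:X\to\mathbb R$ such that*

 (a) *$f$ has a Fenchel subgradient in $B_*$ at every point;*

 (b) *$f^*$ and $\eta_f$ agree on $B_*$;*

 (c) *for no $u\in S_*$ do $\partial\eta_f(u)$ and $E(u)$ contain parallel nondegenerate segments.*

**Proof.** (1) ⇔ (2) This follows from Theorem 3.3 and Lemma 4.1.

(2) ⇔ (3) A Chebyshev set is the zero set of its distance function, and closed convex sets are weakly closed. It is thus enough to show that (a)–(c) characterize the distance functions to convex Chebyshev sets.

By [12, Corollary 2.4], conditions (a) and (b) hold if and only if $f=d_C$ for a nonempty closed convex set $C$. In that case $\eta_f=\sigma_C$, so $\partial\eta_f(u)$ is the set of maximizers of $u$ on $C$. Nearest points in $C$ exist by reflexivity, and it remains to see that their uniqueness is equivalent to (c).

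Suppose that $c\ne c'$ are both nearest to $x$, at distance $t$. Separating $C$ from the open ball with center $x$ and radius $t$, we get $u\in S_*$ with $c,c'\in\partial\eta_f(u)$ and $(x-c)/t,\,(x-c')/t\in E(u)$. Thus (c) fails.

Conversely, if (c) fails, there are $c\ne c'$ in $\partial\eta_f(u)$ and $e,e'\in E(u)$ with $c+e=c'+e'=:x$. Then $d_C(x)\ge\langle x,u\rangle-\sigma_C(u)=1$, so both $c$ and $c'$ are nearest to $x$. $\square$

**Corollary 4.3.** *Let $X$ be a reflexive Kadec–Klee space in which every exposed point of $B$ is smooth. A Chebyshev subset of $X$ is convex if and only if it is weakly closed. These sets correspond one-to-one, through $f=d_C$ and $C=f^{-1}(0)$, to the functions satisfying* (a)–(c) *of Theorem* 4.2.

**Remark 4.4.** By Lemma 4.1, in reflexive Kadec–Klee spaces Theorems 3.6 and 3.7 also apply to all weakly closed Chebyshev sets. Two questions are left open. We do not know whether the Kadec–Klee property can be omitted from Theorem 4.2; by Theorem 3.3, a counterexample in a separable reflexive space could not be a sun. Nor do we know whether Theorem 3.7 holds for arbitrary $V$ when $\kappa(X)\ge1$.
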